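# The Filtered Poisson Process Bandit with an Unknown Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

A searcher repeatedly deploys sensors to detect the events of a Poisson process. Each event is detected with a probability, the filter, which depends on the conditions under which it is viewed. We determine the minimax regret when the filter is an unknown Lipschitz function and the intensity is an unknown bounded function. If the viewing conditions have dimension $d$, of which $k$ dimensions are fixed by the action, the regret over $T$ rounds is, up to logarithmic factors,

$$T^{\max\left\{\frac{k+1}{k+2},\ \frac{d}{d+2}\right\}}.$$

The upper bound holds for every search geometry and depends only polylogarithmically on the number of actions. The lower bound already holds for one movable sensor. In particular, a sensor with an unknown footprint can be placed in the plane with regret $\tilde\Theta(\sqrt T)$, whereas the best rate without event locations is $\tilde\Theta(T^{3/4})$.

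## 1 Introduction

Wildlife surveys, border patrols and fault monitoring all rely on sensors that miss some events. The number of events found depends on where events occur, and on how the chance of detection varies with range, bearing or the extent of the search. At the start of an operation neither is usually known. The two are also confounded: a quiet area may contain few events, or it may be poorly seen.

Grant and Szechtman (2020) formalised sequential search as the filtered Poisson process bandit (FPPB). A decision-maker sweeps an interval $[0,y]$, detects each event in it with probability $\gamma(y)$, and sees the locations of the detected events. They point out that locations make the feedback richer than in a continuum-armed bandit. Their method uses this information by dividing counts by $\gamma$, and so requires the filter to be known exactly.

We ask what location data are worth when the filter must also be learned. We allow any search region and any family of deployments. The filter is an unknown Lipschitz function of a *viewing condition*, such as the length of the sweep or the position of an event relative to the sensor.

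The answer depends on two numbers. The first is the dimension $d$ of the viewing conditions. The second is the number $k$ of these dimensions that the action fixes, as opposed to those that vary among the events of one round. The table gives the resulting minimax exponents of $T$.

| Problem | $(d,k)$ | Counts only | With locations |
|---|---|---|---|
| Sweep of $[0,y]$ | $(1,1)$ | $2/3$ | $2/3$ |
| Sensor moved in one dimension | $(1,0)$ | $2/3$ | $1/2$ |
| Sensor moved in two dimensions | $(2,0)$ | $3/4$ | $1/2$ |
| Sensor moved in three dimensions | $(3,0)$ | $4/5$ | $3/5$ |
| Two dimensions, with a zoom setting | $(3,1)$ | $4/5$ | $2/3$ |

Regret of order $\sqrt T$ is thus possible even though the filter cannot be estimated at a parametric rate and the intensity has no smoothness at all.

### 1.1 Related Literature

Grant et al. (2020) study filtered Poisson feedback on a fixed grid, with detection probabilities that are known or have a known parametric form. Grant et al. (2019) and Mutný and Krause (2022) treat continuous regions with perfect detection. To our knowledge, the best guarantee previously available for an unknown nonparametric filter comes from discarding the locations and running a Lipschitz bandit algorithm. Its regret is $\tilde O(T^{(D+1)/(D+2)})$ for a $D$-dimensional action space (Kleinberg et al., 2008). Rank-one bandits (Katariya et al., 2017) also involve two unknown factors, but their bounds grow polynomially with the number of entries in each factor.

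Our proofs use several existing ideas.

- Conditioning on event locations to remove a baseline intensity follows Diggle and Rowlingson (1994).
- This conditioning leads to a Bradley–Terry model. Its estimation on general graphs is studied by Hendrickx et al. (2019), Chen (2023) and Yang and Ma (2026).
- Correcting a pilot estimate by a weighted sum of residuals is standard in semiparametric statistics; see Hirshberg and Wager (2021).
- The error rate $n^{-2/(d+2)}$ behind our second exponent is that of Robins et al. (2009) for a bilinear functional of one Lipschitz and one rough function, under passive sampling.
- Our weights combine repeated expander decomposition (Spielman and Teng, 2011) with electrical routing. The level-set argument in Lemma 1 and the congestion bound in Lemma 2 adapt Kelner and Maymounkov (2009).

The difficulty specific to regret is that the decision-maker can afford to play only nearly optimal actions. These form an arbitrary set, which need not identify the filter. We show that every set of actions nevertheless contains enough information to estimate its own rewards.

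### 1.2 Key Contributions and Structure

The main contribution is an algorithm whose regret has exponent $\max\{(k+1)/(k+2),\,d/(d+2)\}$ in every geometry. We prove a matching lower bound for all integers $0\le k\le d$ with $d\ge1$. We also show that the upper bound fails if the filter is allowed to vanish.

Section 2 states the model and Section 3 gives the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses what remains open.

## 2 Model

In each round $t\in[T]$, events arise from an independent Poisson process on a measurable space $\mathcal X$. The process has unknown intensity $\lambda$ with respect to a known probability measure $\nu$. Viewing conditions lie in a metric space $(\mathcal U,\rho)$.

There is a set $\mathcal A$ of $K$ actions. Action $a$ is described by two known measurable maps: a coverage profile $b_a:\mathcal X\to[0,1]$ and a viewing condition $c_a:\mathcal X\to\mathcal U$. Under action $a$, events are detected independently, an event at $x$ with probability

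$$g_a(x)=b_a(x)\,\gamma(c_a(x)).$$

The filter $\gamma$ is unknown. The decision-maker observes the locations of the detected events and receives their number as a reward. The mean reward and the regret are

$$r(a)=\int g_a\lambda\,d\nu,\qquad Reg(T)=T\max_a r(a)-\mathbb E\sum_{t=1}^T r(a_t).$$

For each $h\in(0,1]$, fix a measurable partition $\mathcal P_h$ of $\mathcal U$ into $N(h)$ cells of diameter at most $h$, and let

$$\kappa(h)=\sum_{P\in\mathcal P_h}\max_{a\in\mathcal A}\int b_a\,\mathbf 1\{c_a\in P\}\,d\nu .$$

We always have $\kappa(h)\le N(h)$. If every action spreads its viewing conditions evenly over $\mathcal U$, then $\kappa$ is bounded. We assume, with known constants $\gamma_{\min}>0$, $m$, $\lambda_{\max}$, $C_0$ and $0\le k\le d$:

- **A1:** $\gamma_{\min}\le\gamma\le1$ and $|\gamma(u)-\gamma(u')|\le m\rho(u,u')$.
- **A2:** $0\le\lambda\le\lambda_{\max}$.
- **A3:** $N(h)\le C_0h^{-d}$ and $\kappa(h)\le C_0h^{-k}$ for all $h\in(0,1]$.

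Detection probabilities may still be zero or small through the known factor $b_a$.

**Example 1 (sweep).** Let $\mathcal X=\mathcal U=[0,1]$, $b_y=\mathbf 1_{[0,y]}$ and $c_y\equiv y$. This is the FPPB with $\gamma$ unknown, and $d=k=1$.

**Example 2 (movable sensor).** Let $d'=d-k$ and let $\mathcal X$ be the torus $\mathbb T^{d'}$. An action is a setting $y\in[0,1]^k$ and a position $z\in\mathbb T^{d'}$. Put $b\equiv1$ and $c_{(y,z)}(x)=(y,x-z)$, with the supremum metric. Partitions into cubes give A3.

**Example 3 (unknown range curve).** An action places a fixed number $U$ of sensors in the unit square. Let $c_a(x)$ be the distance from $x$ to the nearest sensor, and let $b_a$ indicate that this distance is within a known maximum range. The set on which $c_a$ falls in an interval of length $h$ has area $O(Uh)$. Hence $d=1$ and $k=0$ for every $U$.

In these examples $\nu$ is uniform and the actions form a continuum on which $r$ is Lipschitz. Restricting to a grid of mesh $1/T$ costs $O(1)$ regret and gives $\log K=O(\log T)$.

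**Notation.** Let $T\ge3$ and $\ell=\log(KT)$. Constants $c,C>0$ depend only on the constants in A1–A3. We write $x\lesssim y$ for $x\le C\ell^Cy$. "With high probability" means with probability at least $1-CT^{-2}$. A function on $\mathcal U$ is *admissible* if it is $(m/\gamma_{\min})$-Lipschitz with values in $[\log\gamma_{\min},0]$. In particular, $f=\log\gamma$ is admissible.

## 3 Algorithm

The algorithm uses a routine ESTIMATE$(B,n)$. This plays actions from $B\subseteq\mathcal A$ for $2n$ rounds and returns an estimate $\hat r(a)$ and a confidence width $\zeta(a)$ for each $a\in B$. The widths are small only on average, so we accept the better half and repeat on the rest.

> **Algorithm 1: SCE (Self-Calibrating Elimination)**
>
> Set $\mathcal A_1=\mathcal A$. For phases $s=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Set $B=\mathcal A_s$.
> 2. *Estimation rule.* While $B\neq\emptyset$, run ESTIMATE$(B,2^s)$. Store $\hat r(a)$ and $\zeta(a)$ for the $\lceil |B|/2\rceil$ actions of smallest width, and delete these from $B$.
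> 3. *Elimination rule.* Set $\mathcal A_{s+1}=\{a\in\mathcal A_s:\hat r(a)+\zeta(a)\ge\max_{a'\in\mathcal A_s}(\hat r(a')-\zeta(a'))\}$.

The routine rests on the following observation. Suppose the action is drawn uniformly from $B$ and an event is detected at $x$. The action in force is then $a$ with probability proportional to $g_a(x)$, whatever the intensity. Summing these probabilities over events estimates a multiple of $r(a)$. We approximate them using a pilot estimate of the filter, and then cancel the first-order error.

We now define ESTIMATE$(B,n)$. Write $\operatorname{avg}_a$ for the average over $a\in B$, and set

$$\beta=\min\Big\{\frac1{k+2},\frac2{d+2}\Big\},\quad h=n^{-\beta},\quad \delta=\sqrt h,\quad \bar b=\operatorname{avg}_a b_a,\quad q_a=\frac{b_a}{|B|\,\bar b}.$$

### 3.1 Records

Fix $M$ with $\lambda_{\max}\le M\le C\ell$ and $\mathbb P(\mathrm{Poisson}(\lambda_{\max})\ge M)\le T^{-4}$, taking $M$ to be an integer. In each round, play an action $A$ drawn uniformly from $B$. If $R$ events are detected, then with probability $\min\{1,R/M\}$ record $(A,X)$, where $X$ is a uniformly chosen detected location. Otherwise the record is blank.

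### 3.2 Networks and layers

A *network* is a finite loopless multigraph with oriented edges and weights $w_e>0$. Write $D(v)$ for the total weight incident to a vertex $v$, and $\operatorname{vol}(S)=\sum_{v\in S}D(v)$.

For a vertex function $F$, let $\nabla_eF$ be its value at the tail of $e$ minus its value at the head. For an edge function $\sigma$, let $\operatorname{div}\sigma(v)$ be its sum over edges leaving $v$ minus its sum over edges entering $v$. Then

$$\sum_e\sigma(e)\nabla_eF=\sum_vF(v)\operatorname{div}\sigma(v).\tag{1}$$

The Laplacian is $\mathcal LF=\operatorname{div}(w\nabla F)$. A network is a *$\phi$-expander* if every cut $(S,S^c)$ has weight at least $\phi\min\{\operatorname{vol}S,\operatorname{vol}S^c\}$, counting edges in both directions.

We divide a network on $N\ge2$ vertices into *layers*, using $\phi=1/(8\log_2N)$. Let $W_l$ be the weight remaining before layer $l$. While $W_l\ge1$, form layer $l$ as follows.

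1. Start with all vertices in one part.
2. Consider the remaining edges inside any part with at least two vertices. If they give some vertex degree below $W_l/(4N)$, split that vertex off. Otherwise, if some cut violates $\phi$-expansion, split along it. Repeat until neither move is possible.
3. Call the parts with at least two vertices, with their edges, the *pieces* of layer $l$. Remove these edges.

Edges remaining at the end are *leftover*, and have total weight below 1. A subscript $H$ means that a quantity is computed within the piece $H$.

### 3.3 The pilot estimate

For each non-blank record $(A,X)$ among the first $n$, draw a control action $A'$ with probabilities $q_a(X)$. Let $Y$ be a fair bit. Set $(U,U')=(c_A(X),c_{A'}(X))$ if $Y=1$, and reverse the order if $Y=0$.

Form a network on the cells of $\mathcal P_\delta$. Each pair lying in distinct cells gives a unit-weight edge from the cell of $U$ to the cell of $U'$. Divide this network into layers.

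With $\Psi(t)=1/(1+e^{-t})$, define the residuals

$$\mathrm{res}_{f'}(e)=Y_e-\Psi\big(f'(U_e)-f'(U'_e)\big).$$

Let $\hat f$ be an admissible function minimising

$$\max_{H}\max_{v\in H}\frac{|\operatorname{div}_H\mathrm{res}_{f'}(v)|}{\sqrt{D_H(v)}}.\tag{2}$$

A minimiser exists because the admissible functions are compact in the supremum norm. If there are no pieces, take $\hat f=0$.

Define an error bar $\varepsilon(u,u')$ for each pair of viewing conditions:

- it is $\delta$ if $u$ and $u'$ lie in the same cell;
- it is $\delta+\min\{1,\sqrt{N(\delta)/W_l}\}$ if their cells are distinct and first share a piece in layer $l$;
- it is $\delta+1$ otherwise.

### 3.4 The corrected estimate

Let $(A_i,X_i)$, $i\in I$, be those of the last $n$ records that are non-blank and have $\bar b(X_i)>h$. Write $q_{ia}=q_a(X_i)$ and $u_{ia}=c_a(X_i)$, and put

$$\hat p_{ia}=\frac{q_{ia}e^{\hat f(u_{ia})}}{\sum_{a'}q_{ia'}e^{\hat f(u_{ia'})}},\qquad \varepsilon_{ia}^2=\sum_{a'}q_{ia'}\,\varepsilon(u_{ia},u_{ia'})^2.$$

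We build a second network, using coarser cells for locations that are rarely covered. Its vertices are the pairs $(j,P)$ with $j\ge0$, $2^jh<1$ and $P\in\mathcal P_{2^jh}$. Let $v_{ia}$ be the vertex $(j,P)$ with $2^{-j-1}<\bar b(X_i)\le2^{-j}$ and $u_{ia}\in P$.

Each triple $e=(i,a,a')$ with $q_{ia}q_{ia'}>0$ is an edge from $v_{ia}$ to $v_{ia'}$, of weight $w_e=\hat p_{ia}\hat p_{ia'}$. The total weight is $|I|\le n$. Set the loops aside and divide the rest into layers. Unrestricted sums over $e$ below include the loops.

The *demand* of action $a$ is

$$\sigma_a(e)=|B|\,w_e\,\mathbf 1\{e=(i,a,a')\text{ for some }i,a'\}.$$

Thus $\operatorname{avg}_a\sigma_a(e)=w_e$. In each piece $H$, solve $\mathcal L_H\varphi_a=\operatorname{div}_H\sigma_a$ and define the *flow* $\theta_a(e)=w_e\nabla_e\varphi_a$. A solution exists because $H$ is connected. Set $\theta_a=0$ on loops and leftover edges. Let

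$$V_a=\sum_e\frac{\theta_a(e)^2}{w_e},\qquad \Xi_{ia}=\sum_{a',a''}\theta_a(i,a',a'')\left(\frac{\mathbf 1\{A_i=a'\}}{\hat p_{ia'}}-\frac{\mathbf 1\{A_i=a''\}}{\hat p_{ia''}}\right).$$

With $[x]_t$ denoting $x$ clipped to $[-t,t]$, the estimate is

$$\hat r(a)=\frac Mn\sum_{i\in I}\Big(|B|\,\hat p_{ia}+[\Xi_{ia}]_{\sqrt{V_a}}\Big).\tag{3}$$

Finally, put $Q_a=\int b_a/\max\{\bar b,h\}\,d\nu$. For $e=(i,a,a')$, put

$$\eta_e=\frac h{\bar b(X_i)}+\varepsilon_{ia}^2+\varepsilon_{ia'}^2+\mathbf 1\{e\text{ is leftover}\}.$$

The width is $\zeta(a)=C_1\ell^{C_1}\zeta_0(a)$, where $C_1$ is the constant supplied by Lemma 4 and

$$\zeta_0(a)=h(1+Q_a)+\frac1n\Big(\sqrt{V_a}+\sum_e\big(\sigma_a(e)+|\theta_a(e)|\big)\eta_e\Big).\tag{4}$$

## 4 Upper Bound on Regret

**Theorem 1.** *Under A1–A3, the regret of SCE satisfies*

$$Reg(T)\le C\,(\log KT)^C\;T^{\max\left\{\frac{k+1}{k+2},\ \frac d{d+2}\right\}}.$$

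*Proof.* We first establish deterministic properties of the layers and flows (Lemmas 1 and 2), and then analyse the pilot (Lemma 3). Next we show that the widths are valid and small on average (Lemmas 4 and 5). Summing over phases completes the proof.

Fix one call of ESTIMATE with $2n\le T$, and condition on the past. The choice of $h$ gives

$$1\le h^{-k}\le nh^2,\qquad h^{-d/2}\le nh.\tag{5}$$

Both networks have total weight at most $n$ and polynomially many vertices in $T$.

Given $A=a$, a record is non-blank with probability $\mathbb E\min\{1,R/M\}$, and its location then has density $g_a\lambda/r(a)$. This probability differs from $r(a)/M$ by at most

$$\frac{\mathbb E[R\,\mathbf 1\{R>M\}]}{M}=\frac{r(a)}M\,\mathbb P(R\ge M)\le T^{-4}.$$

By coupling, we may therefore assume that the records are independent with law

$$\mathbb P(A=a,\ X\in dx)=\frac{g_a(x)\lambda(x)}{M|B|}\,\nu(dx),\tag{6}$$

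and blank otherwise. Write $\bar g=\operatorname{avg}_ag_a$, so that $\gamma_{\min}\bar b\le\bar g\le\bar b$. The location $X$ then has sub-probability density $\bar g\lambda/M\le\bar b$.

**Lemma 1.** *Each network has at most $\log_2(2n)$ layers. Let $H$ be a piece, and let $\mathcal L'$ be its Laplacian after each weight is multiplied by a factor in $[\gamma_{\min}/4,1]$. Then every vertex function $F$ satisfies*

$$\max_HF-\min_HF\lesssim\max_{v\in H}\frac{|\mathcal L'F(v)|}{D_H(v)}.$$

*Proof.* In layer $l$, splitting off vertices of low degree cuts weight at most $W_l/4$. Charge every other cut to its side with fewer vertices, at rate $\phi$ per unit of degree. Each vertex is charged at most $\log_2N$ times, so these cuts have total weight at most $2W_l\phi\log_2N=W_l/4$. Hence $W_{l+1}\le W_l/2$, which bounds the number of layers.

After reweighting, $H$ is a $\phi'$-expander with $\phi'=\gamma_{\min}\phi/4$. Its volume is at most $32N/\gamma_{\min}$ times its smallest degree. Work with the new weights, which change degrees by at most a constant factor, and suppose $|\mathcal L'F(v)|\le\eta D(v)$ for all $v$, where $\eta>0$.

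Let $S_t=\{F\ge t\}$. Summing $\mathcal L'F$ over $S_t$ gives

$$\sum_{e\in\partial S_t}w_e|\nabla_eF|\le\eta\operatorname{vol}(S_t).$$

Suppose $S_t$ has at most half the volume. Its boundary has weight at least $\phi'\operatorname{vol}(S_t)$, and edges with $|\nabla_eF|>2\eta/\phi'$ account for at most $\phi'\operatorname{vol}(S_t)/2$ of this. Therefore

$$\operatorname{vol}(S_{t-2\eta/\phi'})\ge(1+\phi'/2)\operatorname{vol}(S_t).$$

Starting from $t=\max F$, more than half the volume is reached within $O(\phi'^{-1}\log(32N/\gamma_{\min}))$ steps. The same holds for $-F$, and the two resulting sets intersect. Thus $\max F-\min F\le C\eta\,\phi'^{-2}\log(32N/\gamma_{\min})\lesssim\eta$. ∎

**Lemma 2.** *In the second network, $\operatorname{avg}_a|\theta_a(e)|\lesssim w_e$ for every edge $e$, and*

$$\operatorname{avg}_aV_a\lesssim\sum_v\max_{a\in B}\sum_{e\ni v}\sigma_a(e).$$

*Proof.* Fix a piece $H$ and write $s_a=\operatorname{div}_H\sigma_a$. Since $\operatorname{avg}_a\sigma_a=w$, we have

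$$\operatorname{avg}_a|s_a(v)|\le D_H(v).\tag{7}$$

Given an edge $e$ of $H$, choose signs so that $\Phi=\operatorname{avg}_a(\pm\varphi_a)$ has $\nabla_e\Phi=\operatorname{avg}_a|\nabla_e\varphi_a|$. By (7), $|\mathcal L_H\Phi|\le D_H$. Lemma 1 gives $\nabla_e\Phi\lesssim1$, which is the first claim.

Next suppose $\mathcal L_HF=\tau D_HF$ with $F\ne0$ and $\sum_vD_H(v)F(v)=0$. Lemma 1 gives

$$\|F\|_\infty\le\max F-\min F\lesssim\tau\|F\|_\infty,$$

so $1/\tau\lesssim1$. Expanding $\varphi_a$ in these eigenfunctions yields

$$\sum_{e\in H}\frac{\theta_a(e)^2}{w_e}=\sum_{v\in H}\varphi_a(v)s_a(v)\lesssim\sum_{v\in H}\frac{s_a(v)^2}{D_H(v)}.$$

By (7), the average of the right-hand side over $a$ is at most $\sum_{v\in H}\max_a|s_a(v)|$. Each vertex lies in at most one piece per layer, so summing over pieces proves the second claim. ∎

From now on, let $F=f-\hat f$. This function is bounded and Lipschitz, with constants depending only on A1.

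**Lemma 3.** *With high probability, $|F(u)-F(u')|\lesssim\varepsilon(u,u')$ for all $u,u'\in\mathcal U$, and*

$$\int\sum_{a,a'}q_aq_{a'}\,\varepsilon(c_a,c_{a'})^2\,\frac{\bar g\lambda}M\,d\nu\lesssim h.\tag{8}$$

*Proof.* By (6), the density of obtaining location $x$, ordered actions $(a,a')$ and $Y=1$ is

$$\frac{\bar b(x)\lambda(x)}{2M}\,q_a(x)q_{a'}(x)\,\gamma(c_a(x)).\tag{9}$$

For $Y=0$, the last factor is $\gamma(c_{a'}(x))$. Hence, given all the pairs $(U_e,U_e')$, the bits $Y_e$ are independent with means $\Psi(f(U_e)-f(U_e'))$.

The layers depend only on the pairs. Hoeffding's inequality and a union bound therefore show that (2) is $\lesssim1$ at $f$ with high probability. The same then holds at the minimiser $\hat f$.

By the mean value theorem,

$$\mathrm{res}_{\hat f}(e)-\mathrm{res}_f(e)=\tau_e\big(F(U_e)-F(U_e')\big),\qquad\tau_e\in[\gamma_{\min}/4,1/4].$$

Let $\tilde F(v)$ be the value of $F$ at a fixed point of cell $v$, and write $N=N(\delta)$. In a piece $H$ of layer $l$, the Laplacian with weights $\tau_e$ satisfies

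$$|\mathcal L'\tilde F(v)|\lesssim\sqrt{D_H(v)}+\delta D_H(v)\lesssim\big(\sqrt{N/W_l}+\delta\big)D_H(v),$$

because $D_H(v)\ge W_l/(4N)$. Lemma 1, together with the boundedness and Lipschitz continuity of $F$, gives the first claim.

Let $\mu$ be the sub-probability law of $(U,U')$. Let $E_l$ be the set of pairs lying in distinct cells that share no piece before layer $l$. Exactly $W_l$ sampled pairs lie in $E_l$. We include the index following the last layer, for which $W_l=0$.

Each $E_l$ is determined by at most $\log_2(2n)$ partitions of the cells. It therefore belongs to a fixed family of at most $N^{N\log_2(2n)}$ sets. A fixed set $E$ receives fewer than $n\mu(E)/2$ pairs with probability at most $e^{-n\mu(E)/8}$. A union bound gives, with high probability, $n\mu(E_l)\lesssim W_l+N$ for every $l$. Consequently, by (5),

$$\int\varepsilon^2d\mu\le2\delta^2+2\sum_l\mu(E_l)\min\{1,N/W_l\}\lesssim\delta^2+\frac{N(\delta)}n\lesssim h.$$

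By (9), the left side of (8) is at most $\gamma_{\min}^{-1}\int\varepsilon^2d\mu$. ∎

**Lemma 4.** *With high probability, $|\hat r(a)-r(a)|\lesssim\zeta_0(a)$ for all $a\in B$.*

*Proof.* Condition on a pilot satisfying Lemma 3. Given the locations, the actions $A_i$ are independent, with

$$p_{ia}:=\mathbb P(A_i=a\mid X_i)=\frac{g_a(X_i)}{|B|\,\bar g(X_i)}=\frac{q_{ia}e^{f(u_{ia})}}{\sum_{a'}q_{ia'}e^{f(u_{ia'})}}.$$

We compare both $r(a)$ and $\hat r(a)$ with $\tilde r(a)=(M/n)\sum_{i\in I}|B|p_{ia}$.

*Sampling of locations.* The mean of $\tilde r(a)$ is $\int_{\{\bar b>h\}}g_a\lambda\,d\nu$, which is within $\lambda_{\max}hQ_a$ of $r(a)$. Each record contributes to $\sum_i|B|p_{ia}$ a term bounded by $C/h$, with second moment at most $CQ_a$. Bernstein's inequality and (5) give, with high probability for all $a$,

$$|\tilde r(a)-r(a)|\lesssim hQ_a+\sqrt{Q_a/n}+\frac1{nh}\lesssim h(1+Q_a).\tag{10}$$

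*Bias.* Condition also on the locations. For $q_{ia}>0$, let $z_{ia}=p_{ia}/\hat p_{ia}\in[\gamma_{\min}^2,\gamma_{\min}^{-2}]$. For $e=(i,a,a')$, let $\Delta_e=z_{ia}-z_{ia'}$. Since $\sum_a\hat p_{ia}z_{ia}=1$,

$$z_{ia}-1=\sum_{a'}\hat p_{ia'}(z_{ia}-z_{ia'}).\tag{11}$$

This and the definition of $\Xi_{ia}$ give the identities

$$|B|\sum_i(p_{ia}-\hat p_{ia})=\sum_e\sigma_a(e)\Delta_e,\qquad\sum_i\mathbb E\,\Xi_{ia}=\sum_e\theta_a(e)\Delta_e.\tag{12}$$

Now $\log z_{ia}-\log z_{ia'}=F(u_{ia})-F(u_{ia'})$ and $\hat p_{ia}\le q_{ia}/\gamma_{\min}$. So (11), Lemma 3 and Jensen's inequality give $(z_{ia}-1)^2\lesssim\varepsilon_{ia}^2$. Also, $|z-1-\log z|\le C(z-1)^2$ on the range of $z_{ia}$.

Let $\tilde F(j,P)$ be the value of $F$ at a fixed point of $P$. The cell of $v_{ia}$ has diameter at most $h/\bar b(X_i)$. Combining these facts,

$$|\Delta_e-\nabla_e\tilde F|\lesssim\frac h{\bar b(X_i)}+\varepsilon_{ia}^2+\varepsilon_{ia'}^2\qquad\text{for }e=(i,a,a').$$

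Within each piece, $\sigma_a$ and $\theta_a$ have the same divergence. By (1), the terms $(\sigma_a(e)-\theta_a(e))\nabla_e\tilde F$ sum to zero there. On loops $\nabla_e\tilde F=0$, and on leftover edges $|\Delta_e|\le C$. Thus

$$\Big|\sum_e\big(\sigma_a(e)-\theta_a(e)\big)\Delta_e\Big|\lesssim\sum_e\big(\sigma_a(e)+|\theta_a(e)|\big)\eta_e.\tag{13}$$

*Noise.* The edges $(i,a',\cdot)$ have total weight $\hat p_{ia'}$, as do the edges $(i,\cdot,a')$. On the event $A_i=a'$, Cauchy–Schwarz therefore gives

$$\Xi_{ia}^2\le\frac2{\hat p_{ia'}}\sum_{a''}\frac{\theta_a(i,a',a'')^2+\theta_a(i,a'',a')^2}{\hat p_{ia'}\hat p_{ia''}}.$$

Multiplying by $p_{ia'}\le C\hat p_{ia'}$ and summing gives $\sum_i\mathbb E\,\Xi_{ia}^2\le CV_a$.

If $V_a=0$ there is no noise. Otherwise, clipping changes the total mean by at most $\sum_i\mathbb E\,\Xi_{ia}^2/\sqrt{V_a}\le C\sqrt{V_a}$. Bernstein's inequality then gives, with high probability for all $a$,

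$$\Big|\sum_i[\Xi_{ia}]_{\sqrt{V_a}}-\sum_i\mathbb E\,\Xi_{ia}\Big|\lesssim\sqrt{V_a}.\tag{14}$$

Combining (3), (10) and (12)–(14), and using $M\lesssim1$, proves the lemma. ∎

**Lemma 5.** *With high probability, $\operatorname{avg}_a\zeta_0(a)\lesssim h$.*

*Proof.* We use the Chernoff bound in the following form: a sum of independent variables in $[0,t]$ is, with high probability, $\lesssim$ its mean plus $t$. This holds simultaneously for polynomially many sums in $KT$.

Condition on a pilot satisfying Lemma 3. The density of $X$ is at most $\bar b$. This fact, (8) and $nh\ge1$ give

$$\sum_{i\in I}\frac h{\bar b(X_i)}\lesssim nh,\qquad\sum_{i\in I}\sum_aq_{ia}\varepsilon_{ia}^2\lesssim nh.\tag{15}$$

Hence $\sum_ew_e\eta_e\lesssim nh$. By Lemma 2, the sum over edges in (4) has average $\lesssim nh$. Also $\operatorname{avg}_aQ_a\le1$. It remains to show that $\operatorname{avg}_aV_a\lesssim(nh)^2$.

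We bound the right side of Lemma 2 using $|B|\hat p_{ia}\le Cb_a(X_i)/\bar b(X_i)$. Whatever $a$ is, the edges entering $v$ contribute at most

$$C\sum_i\frac1{\bar b(X_i)}\sum_{a'}\hat p_{ia'}\mathbf 1\{v_{ia'}=v\}.$$

By (15), the sum of this over $v$ is $\lesssim n$.

The edges leaving $v=(j,P)$ contribute at most

$$C\sum_i\frac{b_a(X_i)}{\bar b(X_i)}\mathbf 1\{v_{ia}=v\}\lesssim n\int b_a\mathbf 1\{c_a\in P\}\,d\nu+2^j.$$

This holds for all $a$ and $v$ by the Chernoff bound, as the summands are at most $2^{j+1}$. Maximising over $a$ and summing over $v$ gives

$$\operatorname{avg}_aV_a\lesssim n+\sum_{j:\,2^jh<1}\big(n\kappa(2^jh)+2^jN(2^jh)\big)\lesssim nh^{-k}+h^{-d}+h^{-1}.$$

Here we used $2^j(2^jh)^{-d}\le\max\{h^{-d},h^{-1}\}$. Each of the last three terms is at most $(nh)^2$ by (5). ∎

We now bound the regret. There are at most $T$ calls, so failures of Lemmas 4 and 5 contribute $O(1)$ in expectation. Suppose there are none. Then an optimal action is never eliminated.

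A stored width is at most twice the average width in its call, so in phase $s$ it is $\lesssim2^{-s\beta}$. Every action in $\mathcal A_{s+1}$ is suboptimal by at most four times the largest stored width of phase $s$. Phase $s$ lasts at most $2^{s+1}\log_2(2K)$ rounds, and begins only if $2^s\le T$. Therefore

$$Reg(T)\lesssim\sum_{s:\,2^s\le T}2^{s(1-\beta)}\lesssim T^{1-\beta}.$$

This proves Theorem 1. ∎

In Example 3 the regret is $\tilde O(\sqrt T)$ for every fixed number $U$ of sensors. The Lipschitz bandit bound is $\tilde O(T^{(2U+1)/(2U+2)})$.

**Remark.** A known filter can be absorbed into $b_a$, with $\mathcal U$ a single point. Theorem 1 then gives $\tilde O(\sqrt T)$ regret for the original FPPB, which conflicts with the $\Omega(T^{2/3})$ bound in Theorem 2 of Grant and Szechtman (2020). Their Lemma 4 contains a factor $\gamma_{i-1}/(\gamma_{i-1}-\gamma_i)$ that is dropped when the lemma is applied. For a discretised smooth filter, this factor is of the order of the number of arms. Theorem 2(c) below shows that $T^{2/3}$ is the correct order for their sweep when the filter is unknown.

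## 5 Lower Bound on Regret

In this section policies may use the full continuum of actions, and $T$ is sufficiently large.

**Theorem 2.** *Let $m,\lambda_{\max}>0$ and $\gamma_{\min}\in(0,1)$. Let $0\le k\le d$ be integers with $d\ge1$. In each case below, every policy has an instance satisfying A1 and A2 with the stated regret.*

*(a) In Example 2, $Reg(T)\ge c\,T^{\max\{(k+1)/(k+2),\ d/(d+2)\}}$.*

*(b) In Example 2, if only counts are observed, $Reg(T)\ge c\,T^{(d+1)/(d+2)}(\log T)^{-1/(d+2)}$.*

*(c) In Example 1, if $\gamma_{\min}\le1/4$ and $m\ge5/4$, then $Reg(T)\ge c\,T^{2/3}$. This holds even if $\lambda$ is a known constant and $\gamma$ is nonincreasing.*

The next result shows that the lower bound on the filter in A1 is needed for Theorem 1.

**Theorem 3.** *Let $d\ge2$ be an integer and allow $\gamma_{\min}=0$. There are geometries with $K\le T$, satisfying A3 with $k=0$, whose minimax regret is at least $T^{d/(d+1)-o(1)}$.*

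Both proofs use the following form of the argument of Auer et al. (2002).

**Lemma 6.** *For each $\vartheta$ in a finite set $\Theta$, take a random instance and a set of actions $G_\vartheta$. Let $\mathbb P_\vartheta$ be the law of a policy's action sequence on that instance. Suppose that:*

1. *with probability at least $7/8$, every action outside $G_\vartheta$ is suboptimal by at least $\Delta$;*
2. *each action belongs to at most $|\Theta|/8$ of the sets $G_\vartheta$;*
3. *some law $\mathbb P_0$ satisfies $\operatorname{avg}_\vartheta\mathrm{TV}(\mathbb P_0,\mathbb P_\vartheta)\le1/4$.*

*Then the policy has regret at least $\Delta T/2$ on some instance. Condition 3 holds if $\operatorname{avg}_\vartheta\mathrm{KL}(\mathbb P_0\|\mathbb P_\vartheta)\le1/8$.*

*Proof.* Let $n_\vartheta$ count the plays in $G_\vartheta$. Conditions 2 and 3 give $\operatorname{avg}_\vartheta\mathbb E_\vartheta n_\vartheta\le T/8+T/4$. By condition 1, the mean regret under $\vartheta$ is at least $\Delta(T-\mathbb E_\vartheta n_\vartheta-T/8)$. Averaging gives the bound. The last claim follows from Pinsker's and Jensen's inequalities. ∎

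For a large integer $J$, let $\psi(t)=(1-2J\|t\|_\infty)_+$. This is a bump on a cube of side $1/J$. We use the same symbol in every dimension, with $\psi=1$ in dimension zero.

### 5.1 Proof of Theorem 2

**Construction.** First suppose $d'=d-k\ge1$. We hide a shifted copy of the intensity's fine pattern in the filter. The sensor then gains an advantage only when the two patterns are aligned.

Let $\mathcal Y$ be the centres of the $J^k$ cubes of side $1/J$ in $[0,1]^k$. Let $\mathcal Z$ be the subgroup of $\mathbb T^{d'}$ forming the grid of mesh $1/J$. Take independent uniform signs $\omega_v$ and $\xi_{y,v}$ for $y\in\mathcal Y$ and $v\in\mathcal Z$. Put

$$\lambda(x)=\frac{\lambda_{\max}}2\Big(1+\sum_v\omega_v\psi(x-v)\Big),$$

$$\gamma(y',u)=\gamma_0+\frac{c_0}J\sum_{y,v}\xi_{y,v}\,\psi(y'-y)\,\psi(u-v),$$

where $\gamma_0=(1+\gamma_{\min})/2$ and $c_0=\min\{m,1-\gamma_{\min}\}/4$. The bumps occupy disjoint open cubes. Hence A1 and A2 hold for all signs, and $\gamma$ is bounded away from 0 and 1.

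This instance defines $\mathbb P_0$. For $\vartheta=(y^*,z^*)\in\Theta=\mathcal Y\times\mathcal Z$, define the alternative by replacing $\xi_{y^*,v}$ with $\omega_{v+z^*}$ for every $v$. Note that $|\Theta|=J^d$.

**The gap.** Define

$$\chi(t)=J^{d'}\!\int\psi(x)\psi(x-t)\,dx,\qquad\bar\xi_y=J^{-d'}\sum_v\xi_{y,v},\qquad\Gamma_{y,z}=J^{-d'}\sum_v\xi_{y,v}\omega_{v+z}.$$

Since $J^{d'}\int\psi=1/(d'+1)$, direct integration gives

$$r(y',z')=\gamma_0\!\int\!\lambda+\frac{c_0\lambda_{\max}}{2J}\sum_y\psi(y'-y)\Big(\frac{\bar\xi_y}{d'+1}+\sum_z\chi(z'-z)\Gamma_{y,z}\Big).\tag{16}$$

Here $\chi\ge0$ and $\sum_z\chi(z'-z)\le1$. Also $\chi(t)=0$ for $\|t\|_\infty\ge1/J$, and $\chi(0)>0$ does not depend on $J$.

Under alternative $\vartheta$ we have $\Gamma_{y^*,z^*}=1$. Every other $\Gamma_{y,z}$ and every $\bar\xi_y$, in either the null or the alternative array, has mean zero. Each changes by at most $4J^{-d'}$ when one underlying sign is flipped. By the bounded differences inequality, with probability at least $1-J^{-d}$ they are all at most

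$$t_J=C\sqrt{J^{-d'}\log J}$$

in absolute value. Call this event $\mathcal E_\vartheta$, and let

$$G_\vartheta=\{(y',z'):\psi(y'-y^*)>0,\ \|z'-z^*\|_\infty<1/J\}.$$

On $\mathcal E_\vartheta$, the sum over $y$ in (16) is at least $\chi(0)-t_J$ at the action $\vartheta$, and at most $2t_J$ outside $G_\vartheta$. Each action lies in at most $2^{d'}$ of the sets $G_\vartheta$. So conditions 1 and 2 of Lemma 6 hold for large $J$, with $\Delta=c/J$.

**Part (a).** Generate the events of all rounds in advance. To do this, draw candidate points at rate $\lambda_{\max}$, and keep a candidate at $x$ with probability $\lambda(x)/\lambda_{\max}$. Let $\Pi\sim\mathrm{Poisson}(\lambda_{\max}T)$ be the number of candidates. Let $\mathcal R\subseteq\mathcal Z$ index the cubes containing a candidate, so that $|\mathcal R|\le\min\{\Pi,J^{d'}\}$.

Given the candidates, the events and $(\omega_v)_{v\in\mathcal R}$, the other signs $\omega_v$ are still independent and uniform. They affect the observations only through the filter. Therefore $\mathbb P_\vartheta$ is unchanged if we replace $\xi_{y^*,v}$ by $\omega_{v+z^*}$ only when $v+z^*\in\mathcal R$.

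Use this representation, and condition on the candidates, the events, $\omega$ and the original array $\xi$. These have the same joint law under the null and the alternative. Apply the chain rule for KL divergence to the detection indicators. An event contributes at most $CJ^{-2}$. It contributes nothing unless its viewing condition lies in a cube $(y^*,v)$ with $v+z^*\in\mathcal R$.

For any given viewing condition, this happens for at most $|\mathcal R|$ values of $\vartheta$. All the expectations are under the null, so for any adaptive policy

$$\operatorname{avg}_\vartheta\mathrm{KL}(\mathbb P_0\|\mathbb P_\vartheta)\le CJ^{-2-d}\,\mathbb E\big[\Pi\,|\mathcal R|\big]\le C\min\{T^2J^{-2-d},\ TJ^{-2-k}\}.$$

Taking $J=\lceil C'T^\beta\rceil$ with $C'$ large makes this at most $1/8$. Lemma 6 gives regret at least $cT^{1-\beta}$.

**Part (b).** Return to the full replacement and condition on all the signs. The counts are Poisson with means at least $\gamma_{\min}\lambda_{\max}/4$. By (16), the null and alternative means always differ by at most $C/J$. On $\mathcal E_\vartheta$, they differ at action $(y',z')$ by at most

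$$\frac CJ\Big(\mathbf 1\{(y',z')\in G_\vartheta\}+t_J\,\psi(y'-y^*)\Big).$$

The KL divergence between Poisson laws with means $x$ and $x'$ is at most $(x-x')^2/x'$. Hence

$$\operatorname{avg}_\vartheta\mathrm{KL}(\mathbb P_0\|\mathbb P_\vartheta)\le CTJ^{-2}\big(J^{-d}+t_J^2J^{-k}\big)\le CTJ^{-2-d}\log J.$$

Take $J=\lceil C'(T\log T)^{1/(d+2)}\rceil$ and apply Lemma 6.

**The case $d'=0$.** Take $\lambda\equiv\lambda_{\max}$, the null filter $\gamma_0$, and alternatives $\gamma_0+(c_0/J)\psi(\cdot-y^*)$ for $y^*\in\mathcal Y$. Let $G_{y^*}$ be the open cube centred at $y^*$. The gap is $c/J$. Only plays in that cube are informative, so the average divergence is at most $CTJ^{-2-k}$. Choosing $J=\lceil C'T^{1/(k+2)}\rceil$ proves both (a) and (b).

**Part (c).** We use a construction in the style of Kleinberg and Leighton (2003). Let $\lambda\equiv\lambda_{\max}$, so that locations carry no information beyond the counts. Take the null filter $1/(4\max\{y,1/2\})$. Its reward is maximal and constant on $[1/2,1]$.

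For even $J$, divide $[1/2,1]$ into intervals of length $1/J$. The alternative for the interval centred at $y^*$ adds $\psi(y-y^*)/(8J)$ to the filter. The result has slope in $[-5/4,0]$ and values in $[1/4,1/2]$. Actions outside the interval are suboptimal by at least $\lambda_{\max}/(16J)$, and the average divergence is at most $CTJ^{-3}$. Lemma 6, with $J$ a large multiple of $T^{1/3}$, completes the proof. ∎

### 5.2 Proof of Theorem 3

Alon, Moitra and Sudakov (2012) construct nearly complete graphs on $N$ vertices that are edge-disjoint unions of induced matchings of size $N^{1-o(1)}$. In particular, for large $N$ there is a graph on $N$ vertices with $K=N^{1-o(1)}$ edge-disjoint induced matchings $\mathcal M_a$ of that size.

Take $N=J^d$, and identify the vertices with the cubes of side $1/J$ in $\mathcal X=\mathcal U=[0,1]^d$. Let $b_a$ be the indicator of the cubes covered by $\mathcal M_a$. Let $c_a$ translate each covered cube onto its partner in $\mathcal M_a$ and fix all other points. This map preserves volume, so $\kappa(h)\le1$.

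In instance $a$, let $\lambda=\lambda_{\max}b_a$ and

$$\gamma=\frac m{2J}\sum_v\psi(\cdot-v),$$

where $v$ runs over the centres of the cubes covered by $\mathcal M_a$. Another action can detect an event only if its matching has an edge with both ends covered by $\mathcal M_a$. This is impossible because $\mathcal M_a$ is induced. So all other actions have reward zero, while $J^{-1}N^{-o(1)}\le r(a)\le C/J$.

Let $\mathbb P_0$ be the law of the actions when nothing is ever detected. Coupling until the first detection gives $\operatorname{avg}_a\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le CT/(JK)$. This is at most $1/4$ for some $J=T^{1/(d+1)+o(1)}$, and then $K\le T$. Lemma 6 with $G_a=\{a\}$ gives the result. ∎

## 6 Discussion

We have determined the minimax exponent for Poisson search when both the intensity and a Lipschitz filter are unknown. For a movable sensor, observing locations replaces the dimension $d$ in the Lipschitz bandit rate by $\max\{k,\ d/2-1\}$. When $k=0$ and $d\le2$, learning the filter leaves the regret at $\tilde O(\sqrt T)$.

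The exponent is optimal over geometries with given $(d,k)$, though particular geometries may be easier. The result is statistical. We have not optimised the logarithmic factors or evaluated SCE numerically, and we make no claim of computational efficiency. The exact rates for smoother filters and for filters that may vanish remain open.

## References

Alon, N., Moitra, A. and Sudakov, B. (2012). Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*.

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32.

Chen, Y. (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

Diggle, P. J. and Rowlingson, B. S. (1994). A conditional approach to point process modelling of elevated risk. *Journal of the Royal Statistical Society A*, 157.

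Grant, J. A., Boukouvalas, A., Griffiths, R.-R., Leslie, D. S., Vakili, S. and Munoz de Cote, E. (2019). Adaptive sensor placement for continuous spaces. *ICML*.

Grant, J. A., Leslie, D. S., Glazebrook, K., Szechtman, R. and Letchford, A. N. (2020). Adaptive policies for perimeter surveillance problems. *European Journal of Operational Research*, 283.

Grant, J. A. and Szechtman, R. (2020). Filtered Poisson process bandit on a continuum. arXiv:2007.09966.

Hendrickx, J. M., Olshevsky, A. and Saligrama, V. (2019). Graph resistance and learning from pairwise comparisons. arXiv:1902.00141.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*, 49.

Katariya, S., Kveton, B., Szepesvári, C., Vernade, C. and Wen, Z. (2017). Stochastic rank-1 bandits. *AISTATS*.

Kelner, J. and Maymounkov, P. (2009). Electric routing and concurrent flow cutting. arXiv:0909.2859.

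Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve: bounds on regret for online posted-price auctions. *FOCS*.

Kleinberg, R., Slivkins, A. and Upfal, E. (2008). Multi-armed bandits in metric spaces. *STOC*.

Mutný, M. and Krause, A. (2022). Sensing Cox processes via posterior sampling and positive bases. *AISTATS*.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Spielman, D. A. and Teng, S.-H. (2011). Spectral sparsification of graphs. *SIAM Journal on Computing*, 40.

Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
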